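# Accuracy versus certification in Koopman-based control: error floors and converse theorems for SafEDMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** SafEDMD controls a nonlinear system by robustly stabilizing a bilinear Koopman surrogate against a proportional error bound. Its guarantees require the robust design to be feasible, which richer dictionaries and more data are expected to bring about. We show that this expectation fails for a large class of unstable systems. If an exponentially unstable orbit of the equilibrium stays in the modeling domain, then every robustly stabilizable surrogate with a given bound on its system matrix has an error above a positive floor, whatever the dictionary, estimator, and controller. On a forward invariant domain with an exponentially unstable equilibrium, least-squares EDMD in well-conditioned bases and kernel EDMD with Wendland kernels become infeasible as they converge. Near a hyperbolic equilibrium with stabilizable linearization, uniformly bounded surrogates with vanishing errors can be certified, on possibly shrinking input sets, if and only if the sampled drift is linear on the unstable manifold. Conversely, under fast sampling and a quadratic error bound, the SafEDMD inequalities certify every smooth exponentially stabilizing feedback on every compact part of its basin, by means of a deliberately inaccurate model.

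## 1 Introduction

Extended dynamic mode decomposition (EDMD; Williams et al., 2015) approximates the Koopman operator by regression on a finite dictionary of observables. It converges as the dictionary and the data set grow (Korda and Mezić, 2018), and its kernel variant admits uniform error bounds (Köhne et al., 2025). Strässer et al. (2024) built the controller design framework SafEDMD on such approximations. It bounds the residual of a bilinear surrogate in proportion to the lifted state and the input, and it solves linear matrix inequalities (LMIs) for a controller that tolerates all residuals within the bound. Later work replaced the LMIs by a sum-of-squares (SOS) program (Strässer et al., 2025a) and bounded the projection error for kernel dictionaries (Strässer et al., 2025b).

These results guarantee stability *if* the design problem is feasible. How feasibility depends on the nonlinear system is raised as an open question in Strässer et al. (2025a, Sec. IV). The prevailing expectation is that a richer dictionary reduces the error and, with it, the conservatism (Sattar et al., 2026).

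Several limitations of Koopman models are known. Obstructions to exact finite-dimensional liftings are given by Liu et al. (2025), Shang et al. (2026), and Katayama and Susuki (2026). Hanna et al. (2026) show that a homogeneous single-input bilinear model has a quadratic control Lyapunov function only if a constant input stabilizes it. Closest to our starting point, Brunton et al. (2016, Sec. 5.2) observe in an example that the square of an unstable coordinate is an uncontrollable unstable mode. That observation does not decide feasibility for approximate models, because small errors can make such a mode controllable and truncation can remove it from the spectrum.

In this work, we study feasibility over all dictionaries at once. The contributions are as follows.

1. We prove an error floor for all robustly stabilizable surrogates with a given bound on the system matrix, provided an exponentially unstable orbit stays in the domain. It applies to arbitrary causal controllers.
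2. For exponentially unstable equilibria in forward invariant domains, we prove that well-conditioned least-squares EDMD and kernel EDMD with Wendland kernels are eventually infeasible for every valid error bound.
3. For hyperbolic equilibria with stabilizable linearization, we characterize when uniformly bounded surrogates can locally combine feasibility with vanishing errors.
4. We prove converse theorems under fast sampling. The SafEDMD LMIs recover every smooth exponentially stabilizing feedback under a quadratic error bound. After adding an integrator, they are also feasible under the original proportional bound.

Section 2 introduces the setting. Section 3 contains the impossibility results, and Section 4 describes what remains feasible. Section 5 revisits two benchmarks. Complete proofs are given in the appendices.

## 2 Koopman surrogates and their certification

### 2.1 Bilinear surrogates with proportional error bounds

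We consider the smooth control-affine system

$$\dot x=f_c(x,u):=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad f(0)=0. \tag{1}$$

The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact neighborhoods of the origin. For a sampling period $\Delta t\in(0,1]$, let $F(x,u)$ be the state reached from $x$ under the constant input $u$, assumed to exist on $\mathbb X\times\mathbb U$. We write $F_0=F(\cdot,0)$ and denote the linearization of $F$ at the origin by $(A_{\rm lin},B_{\rm lin})$. Vector and matrix norms are Euclidean and spectral, respectively.

A *dictionary* is a $C^1$ map $\Phi$ into $\mathbb R^N$, defined near $\mathbb X\cup F(\mathbb X\times\mathbb U)$, with $\Phi(0)=0$ and $\|\Phi(x)\|\ge l\|x\|$ on $\mathbb X$ for some $l>0$. It is *state-inclusive* if its first $n$ entries are $x$. A *surrogate* consists of a dictionary, a model

$$z_{k+1}=Az_k+B_0u_k+\tilde B(u_k\otimes z_k)+r_k, \tag{2}$$

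and constants $c_x,c_u>0$. The matrices may be obtained in any way. The true residual is

$$r(x,u)=\Phi(F(x,u))-A\Phi(x)-B_0u-\tilde B(u\otimes\Phi(x)).$$

SafEDMD assumes that, on $\mathbb X\times\mathbb U$,

$$\|r(x,u)\|\le c_x\|\Phi(x)\|+c_u\|u\|. \tag{3}$$

With $a=\sqrt2\,c_x$ and $b=\sqrt2\,c_u$, the LMI and SOS designs use (3) only through the case $\gamma=1$ of the quadratic bound

$$\|r(x,u)\|^2\le\gamma^2\big(a^2\|\Phi(x)\|^2+b^2\|u\|^2\big). \tag{4}$$

A value $\gamma<1$ means that the bound has some reserve. For $\gamma\le1/\sqrt2$, (4) implies (3). We measure accuracy by the *drift error*

$$\mathcal E=\sup_{x\in\mathbb X\setminus\{0\}}\frac{\|r(x,0)\|}{\|\Phi(x)\|}.$$

Thus $\mathcal E\le c_x$ under (3), and $\mathcal E\le\gamma a$ under (4).

### 2.2 Certified surrogates

A residual sequence in (2) is *admissible* if $\|r_k\|^2\le a^2\|z_k\|^2+b^2\|u_k\|^2$ for all $k$.

**Definition 2.1.** A surrogate is *certified* if (4) holds on $\mathbb X\times\mathbb U$ with some $\gamma\in(0,1]$, and there are a causal controller $u_k=\mu_k(z_0,\dots,z_k)$ and a constant $C$ such that

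$$\|z_k\|+\|u_k\|\le C\|z_0\|,\qquad k\ge0, \tag{5}$$

for all $z_0=\Phi(\hat x)$ with $\hat x$ near the origin and all admissible residuals.

This is a weak requirement. It asks for neither convergence nor a region of attraction (RoA) of any given size. The proof of Strässer et al. (2025a, Thm. 2) shows that the SOS controller satisfies (5). For the LMIs of Strässer et al. (2024, Thm. 4.1), which we call the *SafEDMD LMIs*, we use the following lemma.

**Lemma 2.2.** If the SafEDMD LMIs are feasible, then there are $K$ and $0\prec S\prec I$ such that $A_K=A+B_0K$ satisfies

$$A_K^\top(S^{-1}-I)^{-1}A_K-S+a^2I+b^2K^\top K\prec0, \tag{6}$$

and $u=Kz$ satisfies (5). Conversely, if $\tilde B=0$ and (6) holds with $0\prec S\prec I$, then for every $\tau>0$ the LMIs are feasible with controller $\mu=K\Phi$ and $\mathcal X_{\rm RoA}=\{x\mid\Phi(x)^\top S\Phi(x)\le\tau\}$.

**PROOF.** We use the notation of the cited theorem and put $S=\tau P^{-1}$, $K=LP^{-1}$. By a Schur complement, block rows and columns 1, 3, 4 of its first LMI are equivalent to $0\prec S\prec I$ and (6). For $V(z)=z^\top Sz$, we have

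$$\max_r\big(V(y+r)-\|r\|^2\big)=y^\top(S^{-1}-I)^{-1}y.$$

Hence (6) gives $V(A_Kz+r)\le V(z)-\varepsilon\|z\|^2$ for admissible $r$ and some $\varepsilon>0$. The bilinear term is $O(\|z\|^2)$, so (5) follows.

For the converse, take $L_w=0$, $s_z=0$, $Q_z=-I$, and $r_z=\nu=\|P\|$. The second LMI then holds, and the first holds when $\Lambda$ is a large multiple of $I$. $\square$

## 3 Accuracy obstructs certification for unstable systems

The main result uses the following hypothesis.

**(U)** The equation $\dot x=f(x)$ has a nonzero solution $x:\mathbb R\to\mathbb X$ with $\|x(t)\|=O(e^{\lambda t})$ as $t\to-\infty$, for some $\lambda>0$.

By the unstable manifold theorem, (U) holds whenever $Df(0)$ has an eigenvalue with positive real part and $\mathbb X$ is forward invariant under the drift. Invariance is also assumed in Strässer et al. (2024, Sec. 2.1).

**Theorem 3.1.** Suppose (U) holds and let $\omega>0$. There are $c_*,p>0$, depending only on $\omega$, $\lambda$, and the eigenvalues of $Df(0)$, with the following property. For every $\Delta t\in(0,1]$, every certified surrogate with $\|A\|\le e^{\omega\Delta t}$ satisfies

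$$\mathcal E\ \ge\ c_*\,\Delta t\,(1-\gamma+\Delta t)^p. \tag{7}$$

**PROOF** (Sketch). Some admissible residuals make the tangent space $\operatorname{im}D\Phi(0)$ invariant and confine the input to it, to first order. The transversal dynamics must therefore be power bounded without any help from the controller. The orbit in (U) yields an unstable approximate eigenvector of $A$ that cannot be nearly tangent. These two facts conflict when $\mathcal E$ is small; see Appendix A. $\square$

The floor does not depend on the dictionary, its dimension, or the data. Under (3), it reads $c_x\ge c_*\Delta t^{1+p}$. With any fixed reserve $\gamma<1$, it is of order $\Delta t$, which is the order achieved by the trivial model $\Phi(x)=x$, $A=I$. The estimation and bilinearization errors in Strässer et al. (2024, Thm. 3.1) are of order $d^{-1/2}+\Delta t^2$ for $d$ samples. Under (U), with a fixed reserve and a fixed $\omega$, the total error of a certified surrogate cannot follow this rate.

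Without (U) and without a bound on $A$, there is still a geometric obstruction. Let $\mathcal W$ be the set of points whose backward solution under the drift stays in $\mathbb X$ and tends to the origin exponentially. For fixed $\Delta t$, we call a sequence of surrogates *consistent* if, for each $k$,

$$\sup_x\frac{\|\Phi_\nu(F_0^k(x))-A_\nu^k\Phi_\nu(x)\|}{\|x\|}\to0\qquad(\nu\to\infty).$$

Here, the supremum is over $x\ne0$ with $x,\dots,F_0^k(x)\in\mathbb X$.

**Theorem 3.2.** Consider a consistent sequence of certified surrogates with $l\|x\|\le\|\Phi_\nu(x)\|\le L\|x\|$ on $\mathbb X$ for fixed $l,L>0$. The input sets may depend on $\nu$. Then

$$\operatorname{dist}\big(\Phi_\nu(x),\operatorname{im}D\Phi_\nu(0)\big)\to0\qquad\text{for all }x\in\mathcal W.$$

If the dictionaries are state-inclusive, then $\Phi_\nu(x)-D\Phi_\nu(0)x\to0$ on $\mathcal W$. In that case, every observable $\phi$ that is an entry of all $\Phi_\nu$ satisfies $\phi(x)=D\phi(0)x$ on $\mathcal W$.

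The proof is in Appendix B. Thus, retaining a single observable that differs from its linearization on $\mathcal W$ rules out certification in the limit. The two theorems lead to the following result for the standard learning schemes.

**Theorem 3.3.** Suppose $Df(0)$ has an eigenvalue with positive real part and $\mathbb X$ is forward invariant under the drift. Fix $\Delta t$ and let $\mathcal Kg=g\circ F_0$.

**(i) Least-squares EDMD.** Let $\Phi_\nu$ be dictionaries whose $L^2(\mathbb X)$ Gram matrices have uniformly bounded condition numbers. Suppose the orthogonal projections onto their spans converge strongly to the identity. Let $A_{\nu,d}$ be the least-squares matrix from $d$ independent uniform samples and their exact successors. Then, for every large $\nu$, almost surely for all large $d$, no surrogate with $(\Phi,A)=(\Phi_\nu,A_{\nu,d})$ is certified.

**(ii) Kernel EDMD.** Let $\mathsf k$ be a strictly positive definite $C^2$ kernel on $\mathbb R^n$. Suppose its native space $\mathbb H$ on $\mathbb X$ contains all smooth functions and $\mathcal K$ is bounded on $\mathbb H$. Let $y_1,y_2,\dots\in\mathbb X$ be distinct, with empirical measures converging weakly to a measure with support $\mathbb X$. Put $\mathbf k_d(x)=(\mathsf k(x,y_i))_{i\le d}$ and define

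$$\Phi_d=\mathbf k_d-\mathbf k_d(0),\qquad A_d\,\mathbf k_d(y_i)=\mathbf k_d(F_0(y_i)),\quad i\le d.$$

Then, for all large $d$, no surrogate with $(\Phi,A)=(\Phi_d,A_d)$ is certified.

**PROOF** (Sketch). In (i), Theorem 3.1 excludes small error bounds, and a dimension count excludes the others. In (ii), the surrogates are consistent but violate the conclusion of Theorem 3.2. See Appendix B. $\square$

Both conclusions hold for every choice of $B_0$, $\tilde B$, $c_x$, $c_u$, and $\mathbb U$. In particular, the LMI and SOS designs are infeasible for every valid error bound, even if the system is fully actuated. Part (i) includes orthonormal polynomial dictionaries. Part (ii) includes Wendland kernels of smoothness degree at least one on Lipschitz domains (Köhne et al., 2025). It thus covers the dictionary and system matrix of Strässer et al. (2025b) when the successors are exact.

## 4 Converse results for the controller design

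We first determine when vanishing errors and certification are locally compatible.

**Theorem 4.1.** Fix $\Delta t$. Suppose the origin is hyperbolic and $(A_{\rm lin},B_{\rm lin})$ is stabilizable. The following are equivalent.

(i) There are $\mathbb X$, $L$, input sets $\mathbb U_\nu$, and certified surrogates with state-inclusive dictionaries such that $\|\Phi_\nu(x)\|\le L\|x\|$ on $\mathbb X$, $\|A_\nu\|\le L$, and $c_x,c_u\to0$.

(ii) $F_0(x)=A_{\rm lin}x$ on a local unstable manifold of the origin.

If (ii) holds, the surrogates can be chosen to satisfy (3) and the SafEDMD LMIs.

**PROOF** (Sketch). Necessity follows from Theorem 3.2. For sufficiency, we lift by weighted future values of the nonlinearity, which decay under (ii). The input sets shrink in this construction. See Appendix C. $\square$

These obstructions come from the demand for accuracy, as the next theorem shows. We say that the LMIs *certify a set* $\mathcal C$ if they are feasible with $\mathcal C\subset\mathcal X_{\rm RoA}\subset\mathbb X$ and $\mu(\mathbb X)\subset\mathbb U$. The sublevel set $\mathcal X_{\rm RoA}$ is taken in the domain of $\Phi$. A feedback $\mu_0$ with $\mu_0(0)=0$ is *exponentially stabilizing* if the linearized closed loop is Hurwitz.

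**Theorem 4.2.**

**(i)** Let $\mu_0$ be a smooth exponentially stabilizing feedback for (1), and let $\mathcal C$ be a compact subset of its basin of attraction. There are $\mathbb X$, $\mathbb U$, $\gamma<1$, and a state-inclusive dictionary with $N=2n+m+1$ such that, for all small $\Delta t$, some surrogate with

$$\tilde B=0,\qquad\|A\|\le1,\qquad c_x,c_u=O(\Delta t)$$

satisfies (4), and the SafEDMD LMIs certify $\mathcal C$ with $\mu=\mu_0$.

**(ii)** Suppose (1) has the form

$$\dot y=f_1(y,w),\qquad\dot w=f_2(y,w)+u. \tag{8}$$

Let a smooth $w=\mu_0(y)$ exponentially stabilize the first equation with basin $\mathcal D$. Let $\mathcal C\subset\mathcal D\times\mathbb R^m$ be compact, and let $\gamma\in(0,1/\sqrt2]$ and $\delta>0$ be arbitrary. There are $\mathbb X$, $\mathbb U$, and a state-inclusive dictionary with $N=2n+m+1$ such that, for all small $\Delta t$, some surrogate with $\tilde B=0$ and $c_x\le\delta\Delta t$ satisfies (3) and (4), and the SafEDMD LMIs certify $\mathcal C$.

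**PROOF** (Sketch). We lift by linearizing coordinates of the *closed* loop and give the model an artificial damping. The resulting error is arranged so that the damping absorbs it. See Appendix D. $\square$

Every system (1) takes the form (8) after adding an integrator at its input. Up to this extension, part (ii) is a converse to the stability theorem of Strässer et al. (2024) under the original bound (3), even if that bound is overestimated by any fixed factor. Both parts use knowledge of the system and of $\mu_0$, so they are existence results rather than learning algorithms.

Theorem 4.2 also shows that Theorem 3.1 is sharp in two respects. Suppose $\mathcal C$ contains the orbit in (U). Then part (i) attains the order $\Delta t$ in (7) with a fixed $\gamma<1$, and part (ii) shows that the dependence on $\omega$ cannot be removed.

## 5 Examples

### 5.1 Inverted pendulum

Strässer et al. (2024) consider $\ddot\theta=g\sin\theta-0.01\,\dot\theta+u$. Since the energy decreases, one branch of the unstable manifold stays in $[0,2\pi]\times[-2\sqrt g,2\sqrt g]$. Theorem 3.1 therefore applies to every $\mathbb X$ containing this box.

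On any $\mathbb X$, the function $\sin\theta-\theta$ does not vanish identically on $\mathcal W$. By Theorem 3.2, consistent and uniformly bounded enlargements of the dictionary $(\theta,\dot\theta,\sin\theta)$ eventually lose certification. This does not conflict with the simulations in the cited paper, which use one fixed dictionary and user-selected error constants.

On the other hand, the pendulum has the form (8) with $y=\theta$, $w=\dot\theta$, and $\mu_0(y)=-y$. By Theorem 4.2(ii), a suitable surrogate certifies any compact set, given sufficiently large inputs and fast sampling.

### 5.2 A system with an invariant dictionary

The second benchmark of Strässer et al. (2024) is

$$\dot x_1=-2x_1,\qquad\dot x_2=x_2-x_1^2+u.$$

Its unstable manifold is the line $x_1=0$, on which the drift is linear. It thus belongs to the exceptional class identified in Theorem 4.1. Its unstable orbits are unbounded, so (U) fails.

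## 6 Conclusion and outlook

For exponentially unstable equilibria in invariant domains, the convergent EDMD schemes of Theorem 3.3 eventually make robust design against a proportional error bound impossible, for every causal controller satisfying (5). The SafEDMD LMIs can nevertheless certify every smooth exponential stabilizer under a quadratic bound and fast sampling, if the surrogate is chosen for that purpose. Learning for prediction and learning for certification are therefore different problems.

The negative results concern the unstructured bounds (3) and (4). They do not cover designs that retain the constraint $z\in\Phi(\mathbb X)$, such as predictive control with reprojection (Bold et al., 2025). We have not determined whether Theorem 4.2(i) holds under (3), nor how to learn the surrogates of Theorem 4.2 from data.

## Appendix A. Proof of Theorem 3.1

### A.1 Transversal dynamics

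Consider a certified surrogate. Let $J=D\Phi(0)$, which is injective, and let $\Pi=I-JJ^\dagger$ be the orthogonal projection onto $T^\perp$, where $T=\operatorname{im}J$. Define

$$R_x=JA_{\rm lin}-AJ,\qquad R_u=JB_{\rm lin}-B_0.$$

Linearizing the residual at the origin gives, for all $\xi$ and $u$,

$$\|R_x\xi+R_uu\|^2\le\gamma^2\big(a^2\|J\xi\|^2+b^2\|u\|^2\big),\qquad\|R_x\xi\|\le\mathcal E\|J\xi\|. \tag{9}$$

Put $A'=A+R_xJ^\dagger$ and $A_\perp=\Pi A'|_{T^\perp}$. Then

$$\|A'-A\|\le\mathcal E,\qquad A'J=JA_{\rm lin},\qquad\Pi A'=A_\perp\Pi. \tag{10}$$

The next lemma constructs destabilizing perturbations, in the spirit of stability radii (Hinrichsen and Pritchard, 1986).

**Lemma A.1.** Every certified surrogate satisfies the following.

(a) $\|A_\perp^j\|\le2/a$ for all $j\ge0$.

(b) If $\gamma<1$, $\ell\ge1$, and $\Gamma\ge1$ bounds $\|A_\perp^i\|$ for $0\le i\le\ell$, then, for all $j\ge0$,

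$$\|A_\perp^j\|\le4\Gamma^2\max\Big\{1,\frac1{\ell(1-\gamma)a}\Big\}.$$

(c) Let $\|A\|\le M$, and let $Q$ be the orthogonal projection onto the complement of $\operatorname{im}[B_0,AB_0,\dots,A^HB_0]$. Then

$$\|QA^H\|\le a^{-1}(1+a^2/M^2)^{-H/2}.$$

**PROOF.** If a bound fails, we choose admissible residuals in rounds. Each round multiplies a fixed seminorm of the state by a fixed factor greater than one, starting from a value at least proportional to $\|z_0\|$. By (5), the bilinear term contributes $O(\|z_0\|^2)$ over any fixed number of rounds. Taking sufficiently many rounds and then $\hat x\to0$ contradicts (5). Since $u_k$ is determined by $z_0,\dots,z_k$, we may let $r_k$ depend on $u_k$.

For (a) and (b), write $\eta_k=\Pi z_k$. For $k\ge1$, take

$$r_k=r_k^0+w_k,\qquad r_k^0=R_xJ^\dagger z_k+R_uu_k,\qquad w_k\in T^\perp.$$

By (9) and (10),

$$\|r_k^0\|^2\le\gamma^2\big(a^2\|z_k-\eta_k\|^2+b^2\|u_k\|^2\big),\qquad\eta_{k+1}=A_\perp\eta_k+w_k+O(\|z_0\|^2).$$

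Let $G=\|A_\perp^j\|>0$ be attained at the unit vector $v\in T^\perp$.

*(a)* Choose $r_0=\pm a\|z_0\|v$ so that $\|\eta_1\|\ge a\|z_0\|$. For a round starting at time $k$, choose the sign of $w=\pm a\|\eta_k\|v$ so that $\langle r_k^0,w\rangle\le0$. Then both $w_k=0$ and $w_k=w$ are admissible. The two resulting values of $A_\perp^j(A_\perp\eta_k+w_k)$ are at distance $aG\|\eta_k\|$. Select the one with larger norm and set $w_{k+1}=\dots=w_{k+j}=0$. Then

$$\|\eta_{k+j+1}\|\ge\tfrac12aG\|\eta_k\|-O(\|z_0\|^2),$$

so $aG\le2$.

*(b)* Put $\varepsilon=\min\{1/\ell,(1-\gamma)a\}/(4\Gamma^2)$. We must show $\ell\varepsilon G\le1$. For $j<2\ell$ this follows from $G\le\Gamma^2$, so let $j\ge2\ell$ and suppose $\ell\varepsilon G>1$.

Put $h_k=\|A_\perp^\ell\eta_k\|$. Choose $r_0=\pm a\|z_0\|v$ so that $h_1\ge a\|A_\perp^\ell v\|\|z_0\|$, and note that $A_\perp^\ell v\ne0$. A round starting at time $k$ lasts $j-\ell$ steps. It uses

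$$w_{k+i}=\pm\varepsilon h_kA_\perp^{i+1}v,\qquad0\le i<\ell,$$

with one common sign, and $w_{k+i}=0$ afterwards. For $i\le\ell$, we obtain inductively

$$\eta_{k+i}=A_\perp^i\eta_k\pm i\varepsilon h_kA_\perp^iv+O(\|z_0\|^2).$$

The first term has norm at least $h_k/\Gamma$, and the second at most $h_k/(4\Gamma)$. Hence $\|\eta_{k+i}\|\ge h_k/(2\Gamma)$ for small $z_0$. It follows that $\|w_{k+i}\|\le(1-\gamma)a\|\eta_{k+i}\|$, so $r_{k+i}$ is admissible by the triangle inequality. For the appropriate sign,

$$h_{k+j-\ell}=\|A_\perp^j\eta_k\pm\ell\varepsilon h_kA_\perp^jv\|+O(\|z_0\|^2)\ge\ell\varepsilon G\,h_k-O(\|z_0\|^2),$$

which gives the contradiction.

*(c)* For a round starting at time $k$, put $y_i=QA^{H+1-i}z_{k+i}$. For $0\le i\le H$,

$$y_{i+1}=y_i+QA^{H-i}r_{k+i}+O(\|z_0\|^2).$$

Choose $r_{k+i}$ of norm $a\|z_{k+i}\|$ in a direction attaining $\|QA^{H-i}\|$. Choose its sign so that the increment has nonnegative inner product with $y_i$. Since $\|y_i\|\le M\|QA^{H-i}\|\|z_{k+i}\|$, we obtain, up to $O(\|z_0\|^2)$,

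$$\|y_1\|\ge a\|QA^H\|\|z_k\|,\qquad\|y_{i+1}\|\ge(1+a^2/M^2)^{1/2}\|y_i\|.$$

As $\|z_{k+H+1}\|\ge\|y_{H+1}\|$, the factor $a\|QA^H\|(1+a^2/M^2)^{H/2}$ is at most one. $\square$

### A.2 The error floor

**PROOF** (Theorem 3.1). Fix $\beta\in(0,\lambda)$ different from the real parts of the eigenvalues $\lambda_1,\dots,\lambda_n$ of $Df(0)$. Put

$$\omega'=\max\{\omega+1,\lambda\},\qquad\theta=\frac\beta{2\omega'},\qquad p=\frac{1-\theta}\theta,\qquad\sigma=1-\gamma+\Delta t\le2.$$

Let $\ell=\lceil1/\Delta t\rceil$, so that $\ell\Delta t\in[1,2]$. Constants below depend only on $\omega$, $\lambda$, and the $\lambda_i$. Taking $c_*\le2^{-p}$, we may assume $\mathcal E\le\Delta t$. Then $\|A_\perp\|\le\|A'\|\le e^{\omega'\Delta t}$.

*Step 1: An approximate eigenvector.* We sum along an orbit, as in Mather (1968). For the solution in (U), let $x_k=x(k\Delta t)$, $k\in\mathbb Z$. The series

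$$v(s)=\sum_{k\in\mathbb Z}s^{-k}\Phi(x_k)$$

converges absolutely on the circle $|s|=e^{\beta\Delta t}$ and is not identically zero. Moreover, $(sI-A)v(s)=\sum_ks^{-k}r(x_k,0)$. By Parseval's identity, the mean of $\|(sI-A)v(s)\|^2$ over the circle is at most $\mathcal E^2$ times the mean of $\|v(s)\|^2$. With (10), we obtain a point $s$ on the circle and a unit vector $v\in\mathbb C^N$ such that

$$\|(sI-A')v\|\le2\mathcal E. \tag{11}$$

*Step 2: The vector is nearly tangent.* Let $G=\sup_j\|A_\perp^j\|$. Since $\mathcal E\le\min\{a,\Delta t\}$, Lemma A.1(a) gives $\mathcal EG\le2$. Part (b) with $\Gamma=e^{2\omega'}$ gives $(1-\gamma)\mathcal EG\le4\Gamma^2\Delta t$, which also holds for $\gamma=1$. Together, these yield $\mathcal EG\le C\Delta t/\sigma$.

Interpolating between the bounds $G$ and $e^{\omega'j\Delta t}$ gives $\|A_\perp^j\|\le G^{1-\theta}e^{\beta j\Delta t/2}$. By the Neumann series,

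$$\|(sI-A_\perp)^{-1}\|\le\frac{2G^{1-\theta}}{\beta\Delta t}.$$

Projecting (11) by $\Pi$, we conclude that

$$\|\Pi v\|\le\frac{4\mathcal EG^{1-\theta}}{\beta\Delta t}\le C\Big(\frac{\mathcal E}{\Delta t}\Big)^\theta\sigma^{\theta-1}. \tag{12}$$

*Step 3: The vector cannot be nearly tangent.* Consider the polynomial

$$\chi(\zeta)=\prod_{i=1}^n\big(\zeta^\ell-e^{\ell\Delta t\lambda_i}\big).$$

The Cayley–Hamilton theorem for $A_{\rm lin}^\ell$ and (10) give $\chi(A')J=0$. Hence $\chi(A')v=\chi(A')\Pi v$. By the choice of $\beta$,

$$|\chi(s)|\ge c_1:=\min_{t\in[1,2]}\prod_{i=1}^n\big|e^{t\beta}-e^{t\operatorname{Re}\lambda_i}\big|>0.$$

The degree of $\chi$ is at most $2n/\Delta t$, and the absolute sum of its coefficients is at most $C$. Since $|s|,\|A'\|\le e^{\omega'\Delta t}$, we have $\|\chi(A')\|\le C$ and

$$\chi(s)I-\chi(A')=Y(sI-A')\qquad\text{with }\|Y\|\le C/\Delta t.$$

Applying this to $v$ and using (11), (12), and $\mathcal E\le\Delta t$, we get

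$$c_1\le C\|\Pi v\|+C\frac{\mathcal E}{\Delta t}\le C'\Big(\frac{\mathcal E}{\Delta t}\Big)^\theta\sigma^{\theta-1}.$$

Solving for $\mathcal E$ gives (7). $\square$

## Appendix B. Proofs of Theorems 3.2 and 3.3

**PROOF** (Theorem 3.2). We suppress the index $\nu$. Let $(x_k)_{k\le0}$ be the sampled backward orbit of $x_0\in\mathcal W$, and let $z_k=\Phi(x_k)$. Then $z_{k+1}=A'z_k+w_k$, where

$$w_k=r(x_k,0)-R_xJ^\dagger z_k,\qquad\|w_k\|\le2aL\|x_k\|.$$

By (10) and Lemma A.1(a),

$$\Pi z_0=\sum_{j\ge0}A_\perp^j\Pi w_{-1-j}=\sum_{j\ge0}\Pi(A')^jw_{-1-j}.$$

The $j$th term is bounded by $4L\|x_{-1-j}\|$, which is summable and independent of $\nu$. It thus suffices to show that each term tends to zero.

Let $E_i=\Phi\circ F_0^i-A^i\Phi$. Then

$$A^ir(x,0)=E_{i+1}(x)-E_i(F_0(x)).$$

By consistency, $A^ir(x_{-1-j},0)\to0$ for $i\le j$. Differentiating the identity at the origin shows that $A^iR_x\to0$ for every $i$. Since $\|J^\dagger\|\le1/l$, also $A^i(A'-A)\to0$. Hence $w=w_{-1-j}$ satisfies $A^iw\to0$ for $i\le j$. Induction on $i$ in

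$$(A')^iw=A^iw+\sum_{h<i}A^{i-1-h}(A'-A)(A')^hw$$

gives $(A')^jw\to0$. Therefore $\Pi z_0\to0$.

For a state-inclusive dictionary, let $C_0=[I_n\ \ 0]$. Then $C_0J=I$, so $\Phi(x)-Jx=(I-JC_0)\Pi\Phi(x)$. As $\|J\|\le L$, the remaining claims follow. $\square$

**PROOF** (Theorem 3.3).

*Part I: Least squares.* The operator $\mathcal K$ is bounded on $L^2(\mathbb X)$, because $F_0$ is a diffeomorphism mapping $\mathbb X$ into itself. Define $Z_\nu g=\int_{\mathbb X}g\,\Phi_\nu\,dx$. Then $P_\nu=Z_\nu^\dagger Z_\nu$ is the projection onto the span of the dictionary, and $\|Z_\nu\|\|Z_\nu^\dagger\|\le\kappa$ for some fixed $\kappa$. By the law of large numbers, $A_{\nu,d}$ converges almost surely to

$$A_\nu^\infty=Z_\nu\mathcal K^*Z_\nu^\dagger,\qquad\|A_\nu^\infty\|\le\kappa\|\mathcal K\|.$$

It therefore suffices to exclude a subsequence of certified surrogates with $\|A_\nu-A_\nu^\infty\|\to0$.

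Along such a subsequence, $\|A_\nu\|\le M$ for some $M$, so Theorem 3.1 gives $a\ge a_0>0$. By Lemma A.1(c), we can fix $H$, independent of $\nu$, such that $\|Q_\nu A_\nu^H\|\le1/(2\kappa)$.

A change of variables gives

$$\|(\mathcal K^*)^Hg\|_{L^2}^2=\int_{\mathbb X}\frac{g^2}{|\det DF_0^H|}\,dx.$$

Since $F_0^H(\mathbb X)\subset\mathbb X$, the set where $|\det DF_0^H|\le1$ has positive measure. Fix a space of functions supported on this set, of dimension $m(H+1)+1$. On this space, $\|(\mathcal K^*)^Hg\|\ge\|g\|$. As $I-Q_\nu$ has rank at most $m(H+1)$, the space contains a unit vector $g_\nu$ with $(I-Q_\nu)A_\nu^HZ_\nu g_\nu=0$. Thus

$$\|A_\nu^HZ_\nu g_\nu\|\le\|Z_\nu\|/(2\kappa).$$

On the other hand, $(A_\nu^\infty)^HZ_\nu=Z_\nu(\mathcal K^*P_\nu)^H$, and $\|Z_\nu h\|\ge\|Z_\nu\|\|P_\nu h\|/\kappa$ for all $h$. Strong convergence is uniform on the unit sphere of a finite-dimensional space. Hence

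$$\|A_\nu^HZ_\nu g_\nu\|\ge(1-o(1))\|Z_\nu\|/\kappa,$$

a contradiction.

*Part II: Kernels.* Multiplying $\Phi$, $B_0$, and $c_u$ by the same positive number preserves certification. We may therefore write $\Phi_d(x)=Z_d\varphi(x)$, where

$$\varphi(x)=\mathsf k(x,\cdot)-\mathsf k(0,\cdot),\qquad Z_dg=d^{-1/2}(g(y_i))_{i\le d}.$$

The maps $Z_d:\mathbb H\to\mathbb R^d$ are uniformly bounded. If $\pi$ is the limit measure, then $\|Z_dg\|\to\|g\|_{L^2(\pi)}$ uniformly on compact subsets of $\mathbb H$.

Since $\mathsf k$ is $C^2$, the map $\varphi$ is $C^1$. Hence the set

$$\mathcal S=\{\varphi(x)/\|x\|\mid x\in\mathbb X\setminus\{0\}\}\cup\{D\varphi(0)\xi\mid\|\xi\|=1\}$$

is compact in $\mathbb H$. For $x\neq0$, the elements $\varphi(x),\partial_1\varphi(0),\dots,\partial_n\varphi(0)$ represent the functionals $g(x)-g(0)$ and $\partial_ig(0)$, which are linearly independent on smooth functions. These elements are continuous and $\pi$ has full support, so they are also independent in $L^2(\pi)$.

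It follows that $l\|x\|\le\|\Phi_d(x)\|\le L\|x\|$ for large $d$, with fixed $l,L>0$. It also follows that $\operatorname{dist}(\Phi_d(x),\operatorname{im}D\Phi_d(0))$ has a positive limit for each $x\ne0$.

Let $P_d$ be the orthogonal projection in $\mathbb H$ onto the span of $\mathsf k(y_i,\cdot)$, $i\le d$. The $y_i$ are dense, so $P_d\to I$ strongly. From $\mathcal K^*\mathsf k(x,\cdot)=\mathsf k(F_0(x),\cdot)$ and $Z_d=Z_dP_d$, we get $A_dZ_d=Z_d\mathcal K^*P_d$. Therefore

$$\Phi_d(F_0^k(x))-A_d^k\Phi_d(x)=Z_d\big((\mathcal K^*)^k-(\mathcal K^*P_d)^k\big)\varphi(x).$$

By compactness of $\mathcal S$, the sequence is consistent. Since $\mathcal W\ne\{0\}$, a certified subsequence would contradict Theorem 3.2. $\square$

## Appendix C. Proof of Theorem 4.1

**PROOF.** *(i) implies (ii).* The $k$-step prediction error equals $\sum_{i<k}A^{k-1-i}r(F_0^i(x),0)$, so the sequence is consistent. The set $\mathcal W$ contains a local unstable manifold. For $x\in\mathcal W$, Theorem 3.2 and (9) give

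$$F_0(x)-A_{\rm lin}x=[I_n\ \ 0]\big(A(\Phi(x)-Jx)+r(x,0)-R_xx\big)\to0.$$

The left-hand side does not depend on $\nu$ and hence vanishes.

*(ii) implies (i).* Backward orbits on the local unstable manifold are orbits of $A_{\rm lin}$ that tend to zero. The manifold therefore lies in the unstable subspace $E^u$ and, having the same dimension, is a neighborhood of zero in $E^u$.

Multiply $F_0-A_{\rm lin}$ by a rescaled cutoff function with small support. This gives a smooth map $h$ on $\mathbb R^n$ that vanishes on $E^u$, has arbitrarily small Lipschitz constant, and equals $F_0-A_{\rm lin}$ on a small ball $\mathbb X$. Then $\|h(x)\|$ is bounded by a small multiple of the norm of the stable component of $x$. Consequently, $\hat F=A_{\rm lin}+h$ contracts this component in an adapted norm, and

$$\|h(\hat F^j(x))\|\le C\vartheta^j\|x\|\qquad\text{for some }\vartheta\in(0,1).$$

Fix $\rho\in(1,1/\vartheta)$. Let $\phi_j=\rho^j\,h\circ\hat F^j$ and $\Phi_\nu=(x,\phi_0,\dots,\phi_\nu)$, and use the linear model

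$$x^+=A_{\rm lin}x+\phi_0+B_{\rm lin}u,\qquad\phi_j^+=\rho^{-1}\phi_{j+1}\ \ (j<\nu),\qquad\phi_\nu^+=0.$$

Both $\|\Phi_\nu(x)\|/\|x\|$ and $\|A_\nu\|$ are uniformly bounded, and $\|r(x,0)\|\le C(\rho\vartheta)^\nu\|x\|$ on $\mathbb X$. Since $D\phi_j(0)=0$, we have $\partial_ur(0,0)=0$, so

$$\|r(x,u)-r(x,0)\|\le C_\nu(\|x\|+\|u\|)\|u\|.$$

For sufficiently small $\mathbb U_\nu$, (3) thus holds with $c_x=c_u=2C(\rho\vartheta)^\nu$.

Let $K=[K_0\ \ 0]$, where $A_{\rm lin}+B_{\rm lin}K_0$ is Schur stable. Then $A_K$ is block triangular. Its diagonal blocks are this fixed matrix and a shift of norm at most $1/\rho$, and its coupling block has norm one. Hence $Y=\sum_{k\ge0}(A_K^k)^\top A_K^k$ is bounded uniformly in $\nu$. For $S=tY$, the left-hand side of (6) is

$$-tI+O(t^2)+a^2I+b^2K^\top K,$$

uniformly in $\nu$. This is negative definite for a small fixed $t$ and all large $\nu$. Lemma 2.2 completes the proof. $\square$

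## Appendix D. Proof of Theorem 4.2

We use two known facts about a smooth vector field $p$ on $\mathbb R^n$ with $p(0)=0$, Hurwitz matrix $Dp(0)$, and basin $\mathcal D$.

- There is a $C^1$ embedding $\Psi_0:\mathcal D\to\mathbb R^n$ with $\Psi_0(0)=0$ and $D\Psi_0\,p=Dp(0)\Psi_0$ (Hartman, 1960; Lan and Mezić, 2013).
- There is a smooth positive definite function $V$ on $\mathcal D$ with compact sublevel sets and $DV\,p<0$ away from the origin (Khalil, 2002, Thm. 4.17).

**Lemma D.1.** For every compact $\mathcal C\subset\mathcal D$, there are $\Psi\in C^1(\mathcal D,\mathbb R^{n+1})$, a matrix $\Theta$, and $\alpha\in(0,1]$ with

$$\Psi(0)=0,\qquad D\Psi\,p=\Theta\Psi,\qquad\Theta+\Theta^\top\preceq-2\alpha I.$$

Moreover, $\|\Psi\|\le1/2$ on $\mathcal C$, the set $\{\|\Psi\|\le1\}$ is compact, and $\|\Psi(x)\|\ge l\|x\|$ on this set for some $l>0$.

**PROOF.** After a linear change of $\Psi_0$, its system matrix has negative definite symmetric part. Scale $V$ so that $V<1$ on $\mathcal C$. Every nonzero orbit in $\mathcal D$ crosses $\{V=1\}$ exactly once, and transversally. Let $t(x)$ be the signed time since this crossing. It is smooth away from the origin, and $t(x)\to\infty$ as $x\to0$. Implicit differentiation and Gronwall's inequality give $\|Dt(x)\|\le Ce^{Lt(x)}$ on $\{0<V\le1\}$ for some $C,L$.

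For $\rho>L$, the function $\psi=e^{-\rho t}$, with $\psi(0)=0$, is therefore $C^1$. It satisfies $D\psi\,p=-\rho\psi$ and $\{\psi\le1\}=\{V\le1\}$. Take $\Psi=(\varepsilon\Psi_0,\psi)$ with $\varepsilon$ small and $\rho$ large. $\square$

**Lemma D.2.** Let $\Phi$ be state-inclusive, and let $\bar a,\bar b>0$. Suppose that $\bar r=D\Phi\,f_c-\bar A\Phi-\bar Bu$ satisfies

$$\|\bar r\|^2\le\gamma_0^2\big(\bar a^2\|\Phi\|^2+\bar b^2\|u\|^2\big)\quad\text{on }\mathbb X\times\mathbb U. \tag{13}$$

Suppose also that $\bar A_K=\bar A+\bar BK$ and some $\bar S\succ0$ satisfy

$$\bar A_K^\top\bar S+\bar S\bar A_K+\bar S^2+\bar a^2I+\bar b^2K^\top K\prec0. \tag{14}$$

Then, for each $\gamma>\gamma_0$ and all small $\Delta t$, (4) and (6) hold with $A=I+\Delta t\bar A$, $\tilde B=0$, and $(B_0,a,b,S)=\Delta t\,(\bar B,\bar a,\bar b,\bar S)$.

**PROOF.** We have $\|f_c(x,u)\|\le C(\|x\|+\|u\|)$. Over one sampling interval, the state thus moves by $O(\Delta t)(\|x\|+\|u\|)$. Uniform continuity of $D\Phi$ near $\mathbb X$ gives

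$$r=\Delta t\,\bar r+o(\Delta t)(\|x\|+\|u\|)$$

uniformly on $\mathbb X\times\mathbb U$, which proves (4). The left-hand side of (6) equals $\Delta t^2$ times that of (14), up to $O(\Delta t^3)$. $\square$

**PROOF** (Theorem 4.2). By Lemmas 2.2 and D.2, it suffices to verify (13) and (14) and to find a sublevel set of $\Phi^\top\bar S\Phi$ between $\mathcal C$ and $\mathbb X$. The estimates below hold for all $u\in\mathbb R^m$, so $\mathbb U\supset K\Phi(\mathbb X)$ can be chosen afterwards. We write $z=\Phi(x)$ and $\dot z=D\Phi(x)f_c(x,u)$.

*Part I: Static feedback.* Apply Lemma D.1 to $p(x)=f_c(x,\mu_0(x))$. Put

$$\mathbb X=\{\|\Psi\|\le1\},\qquad\Phi=(x,\mu_0,M\Psi),$$

and let $K$ select the block $\mu_0$. For large $M$, we have $\mathcal C\subset\{\|\Phi\|\le M\}\subset\mathbb X$, and $2z^\top\dot z\le-\alpha\|z\|^2$ on $\mathbb X$ when $u=Kz$. Since $\dot z$ is affine in $u$, Young's inequality gives $h>0$ with

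$$2z^\top\dot z\le-\tfrac\alpha2\|z\|^2+h\|u-Kz\|^2.$$

For a damping parameter $\kappa>0$, define

$$\bar A=-\kappa I+\tfrac h2K^\top K,\qquad\bar B=-hK^\top.$$

Then $\bar r=\kappa z+v$, where $v=\dot z-\frac h2K^\top Kz+hK^\top u$ satisfies

$$2z^\top v\le-\tfrac\alpha2\|z\|^2+h\|u\|^2,\qquad\|v\|^2\le C(\|z\|^2+\|u\|^2),$$

with $C>0$ independent of $\kappa$. Consequently,

$$\|\bar r\|^2\le\big(\kappa^2-\tfrac{\alpha\kappa}2+C\big)\|z\|^2+(\kappa h+C)\|u\|^2.$$

Choose $\bar a^2=\kappa^2-\alpha\kappa/4$, $\bar b^2=\kappa h+2C$, and $\bar S=\kappa I$. For large $\kappa$, (13) holds with some $\gamma_0<1$. Since $\bar A_K=-\kappa I-\frac h2K^\top K$, the left-hand side of (14) equals

$$-\tfrac{\alpha\kappa}4I+2CK^\top K,$$

which is negative definite for large $\kappa$. Finally, $\bar A$ is then symmetric and negative definite, so $\|A\|\le1$ for small $\Delta t$.

*Part II: Systems of the form (8).* We use the backstepping variable $\xi=w-\mu_0(y)$; cf. Khalil (2002, Sec. 14.3). It satisfies $\dot\xi=u-q$ with $q=D\mu_0f_1-f_2$.

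Apply Lemma D.1 to $p(y)=f_1(y,\mu_0(y))$ and the projection of $\mathcal C$. Multiply $\Psi$ by a constant $R$ so large that $\|\xi\|\le R/2$ on $\mathcal C$, and let $\mathbb X=\{\|\Psi\|^2+\|\xi\|^2\le R^2\}$. For $M,\kappa\ge1$ and $0<\varepsilon\le1/(\kappa M)$, use the dictionary

$$z_1=(x,q),\qquad z_2=\Psi/\varepsilon,\qquad z_3=M\xi/\varepsilon.$$

Define $(\bar A,\bar B)$ by the linear model

$$\dot z_1=-\kappa z_1,\qquad\dot z_2=\Theta z_2,\qquad\dot z_3=(M/\varepsilon)(u-q),$$

where $q$ is read from $z_1$.

On $\mathbb X$, we have $\|x\|\le C\varepsilon\|z\|$. The first block of $\bar r$ is thus bounded by $C(\kappa\varepsilon\|z\|+\|u\|)$. The second is bounded by $C\|\xi\|/\varepsilon\le C\|z\|/M$, and the third vanishes. Hence

$$\|\bar r\|\le C_1\big(\|z\|/M+\|u\|\big),$$

with $C_1>0$ independent of $M$, $\kappa$, and $\varepsilon$. This gives (13) with $\bar b=2C_1/\gamma$, $\bar a=\bar b/M$, and $\gamma_0=\gamma/\sqrt2$.

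Let $Kz=q-\varepsilon Mz_3$ and $\bar S=\alpha\operatorname{diag}(I,I,M^{-2}I)$. Then $\bar A_K=\operatorname{diag}(-\kappa I,\Theta,-M^2I)$ and $\|Kz\|^2\le2\|z_1\|^2+2\varepsilon^2M^2\|z_3\|^2$. Therefore (14) holds if

$$\alpha^2+\bar a^2+2\bar b^2<2\alpha\kappa,\qquad\bar a^2<\alpha^2,\qquad\bar a^2+2\bar b^2\varepsilon^2M^2<\alpha.$$

These inequalities, together with $\bar a\le\delta$, are met by choosing first $M$ large, then $\kappa$ large, and then $\varepsilon$ small. Finally, the sublevel set

$$\{\varepsilon^2\|z_1\|^2+\|\Psi\|^2+\|\xi\|^2\le R^2\}$$

of $\Phi^\top\bar S\Phi$ lies in $\mathbb X$ and contains $\mathcal C$ for small $\varepsilon$. $\square$
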